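# Frictional heating of blood sets a thermodynamic limit on brain size

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat-balance models that treat blood as a distributed heat sink allow brains of any size. They omit the heat that blood generates by friction. This article shows that a limit appears once that heat is counted. Blood is treated as an incompressible viscous liquid moving through motionless tissue, and all temperatures must stay in a window of fixed width. If tissue fills at least half of a brain of linear size $R$, its sustained metabolic power is at most of order $R^3/\ln^3R$. This holds for every vascular geometry, every distribution of activity, and every steady or unsteady flow, with no restriction on blood pressure, flow rate or pumping power. At any fixed blood volume fraction the bound is attained, up to a constant factor, by a steady flow that may need distributed forces to drive it. If blood enters and leaves in steady Poiseuille flow, the power grows at most as the $5/6$ power of brain volume. At a given metabolic rate per volume, brain size therefore has a finite maximum. Dimensional estimates suggest that real brains are very far below it.

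## 1. Introduction

Neural activity produces heat throughout the volume of the brain, and the brain tolerates only a few degrees of warming. Heat removal has therefore been proposed as a constraint on brain function and evolution (Baker, 1982; Falk, 1990). Karbowski (2009) made this idea quantitative. He expressed the power of the sodium pump through firing rate and fiber diameter, inserted it in the bioheat equation of Pennes (1948), and asked whether thermodynamics limits brain size. He found no significant restriction, because deep brain temperature in that model hardly depends on size.

The Pennes equation cannot settle this question, since it assumes that cool blood reaches every point however large the organ is. Blood has to be driven there through narrow vessels, and the work done on it turns into heat. Faster flow removes more heat, but also makes more. Can some vascular design win this competition at all sizes, given an arbitrarily strong heart? If not, what is the largest power that a brain of a given size can sustain? How must firing rates and fiber diameters change as the brain grows?

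This article answers these questions for flows constrained only by conservation of mass and energy. The largest sustainable power per volume tends to zero, exactly as the inverse cube of the logarithm of size. The upper bound holds in particular for all flows that also obey the Navier–Stokes equations.

## 2. Methods

### 2.1 Heat balance with friction.

The brain is a cube $B$ of side $R$, inside the concentric cube $H$ of side $4R$. The vascular space is an arbitrary measurable set $\mathcal V\subset H$, and the rest is motionless tissue. The blood velocity $u$ vanishes outside $\mathcal V$. The metabolic heat density $q\ge0$ vanishes inside $\mathcal V$. The temperature obeys

$$c_v(\partial_tT+u\cdot\nabla T)=\kappa\Delta T+q+2\mu|e(u)|^2,\qquad \nabla\cdot u=0,\tag{1}$$

where $e(u)=(\nabla u+\nabla u^{\mathsf T})/2$. The heat capacity per volume $c_v$ and the conductivity $\kappa$ are constants common to blood and tissue, and $\mu$ is the viscosity. The last term of the heat equation is the frictional heat.

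A *safe state* is a weak solution of Eq. (1) in $H$ that lasts at least the conduction time $c_vR^2/\kappa$ and satisfies

$$T_0\le T\le T_0+\Theta\tag{2}$$

throughout $H$, in blood as well as in tissue. We require $u,T\in L^2_tH^1_x$ and $q\in L^1$. No boundary condition or momentum equation is imposed. Time averages are written $\langle\cdot\rangle$, and the brain's power is $P=\int_B\langle q\rangle$.

### 2.2 Neural power.

As long as ionic gradients stay near their resting values, Eq. (19) of Karbowski (2009) gives, after dropping its positive synaptic term,

$$q\ge (b_0+b_1f)/d\tag{3}$$

in gray matter. Here $f$ is the firing rate and $d$ is the effective fiber diameter. His parameters yield $b_0\approx1.6\cdot10^{-4}$ W/m$^2$ and $b_1\approx1.9\cdot10^{-3}$ J/m$^2$. Eq. (3) is used only to interpret the theorems.

### 2.3 Natural scales.

The material constants define a power density and a length, and hence a logarithmic measure of brain size:

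$$q_*=\frac{(c_v\Theta)^2}{\mu},\qquad \ell=\frac1{c_v}\Big(\frac{\mu\kappa}{\Theta}\Big)^{1/2},\qquad N=\ln\frac R\ell .$$

We always assume $N\ge1$. The letters $C,c$ denote positive numerical constants, and $X\lesssim Y$ means $X\le CY$. Dependence on a parameter is shown explicitly.

## 3. Results

### 3.1 Upper bound on brain power.

**Theorem 1.** *Consider any safe state.*

*(a) If $\mathcal V$ fills at most half of $B$, then*

$$P\le C\,q_*\,\frac{R^3}{N^3}.\tag{4}$$

*(b) If $|\mathcal V|\le\phi R^3$ with $\phi\le1/2$, and $\langle q\rangle\ge q_0$ on at least half of $B$, then*

$$q_0\le C\,q_*\,\frac{(\phi+1/N)^2}{N^3}.\tag{5}$$

The proof is in Appendix A. The exponent can be guessed from a regular tree of the type introduced by Murray (1926). Give each of its roughly $N$ levels a volume fraction $\phi/N$. A perfusion rate $\omega$ then needs a pressure drop of order $\mu\omega(N/\phi)^2$ per level. Friction warms the blood on average by the total drop divided by $c_v$, and cooling requires $\omega\gtrsim q_0/(c_v\Theta)$. This suggests $q_0\lesssim q_*\phi^2/N^3$.

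That estimate concerns a single design. A brain could dilute frictional heat with extra blood sent through shunts, use unsteady flow, or place its active cells on a sparse scaffold in a fast stream. A lower bound on total dissipation would not exclude these strategies, because pumping power is unrestricted.

The proof instead sorts heat by the speed of the material in which it is produced. Removing heat from slow material requires faster material, and the frictional heat made there grows as the square of the heat removed. That heat must be removed in turn. Above the threshold (4), this cascade diverges.

### 3.2 A vasculature that attains the bound.

**Theorem 2.** *For each $\phi\in(0,1/2]$ there is $c(\phi)>0$ such that every size $R$ admits a steady safe state with $|\mathcal V|\le\phi R^3$ and*

$$q=c(\phi)\,q_*/N^3$$

*on a fraction at least $1-\phi$ of $B$. The velocity is continuously differentiable, and the state remains safe if $q$ is lowered.*

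The construction is in Appendix B. Its velocity vanishes quadratically at the vessel walls, so slow streamlines receive little frictional heat. Each vessel is surrounded by an inactive sleeve, which keeps the arteries cool right up to their walls. The flow is not claimed to be driven by pressure alone. Theorem 2 shows that conservation of mass and energy cannot give a better dependence on $R$ than Theorem 1.

### 3.3 Poiseuille vessels overheat earlier.

In ordinary pipe flow the friction is greatest at the wall, where the blood hardly moves. This leads to a stronger restriction.

**Proposition 3.** *Consider a steady safe state and a cubical shell of thickness $\ell$ in $H$ that surrounds $B$. Suppose that all moving blood in the shell belongs to straight circular cylinders in $H$, each at least as long as its radius and carrying Poiseuille flow. Then*

$$P\le C\,q_*\,\ell^{1/2}R^{5/2}.\tag{6}$$

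The proof is in Appendix C. Thus large trees of Poiseuille pipes cannot attain Eq. (4), even when their average blood temperature is acceptable.

### 3.4 Thermal bounds on brain size, firing rate and fiber diameter.

Let $R_{max}$ be the supremum of the sizes for which the hypotheses of Theorem 1(b) can be met, for given $\phi$ and $q_0>0$.

**Corollary 4.** *The size $R_{max}$ is finite. For fixed $\phi$ and sufficiently small $q_0/q_*$,*

$$c(\phi)\Big(\frac{q_*}{q_0}\Big)^{1/3}\le\ \ln\frac{R_{max}}{\ell}\ \le C\Big(\frac{\phi^2q_*}{q_0}\Big)^{1/3}.\tag{7}$$

Indeed, Eq. (5) implies that either $N\le1/\phi$ or $N^3\lesssim\phi^2q_*/q_0$. The lower bound follows from Theorem 2.

If gray matter obeying Eq. (3) fills at least half of the brain, Eq. (5) also gives

$$d\ \ge\ c\,\frac{(b_0+b_1f)\,N^3}{q_*(\phi+1/N)^2}.$$

A growing brain must therefore eventually fire more slowly or use thicker fibers. Because of the resting sodium leak $b_0$, even a silent brain has a maximal size at fixed fiber diameter.

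For orientation, take $c_v=4\cdot10^6$ J/(m$^3$K), $\kappa=0.5$ W/(m K), $\mu=3.5\cdot10^{-3}$ Pa s and $\Theta=5$ K. Then $q_*\approx10^{17}$ W/m$^3$ and $\ell\approx5$ nm. With $\phi=0.04$ and $q_0=8\cdot10^3$ W/m$^3$, the cube root on the right of Eq. (7) is about $3000$. A brain of 5 kg has $N\approx17$. The constants in Eq. (7) have not been evaluated, so this comparison is only indicative.

## 4. Discussion

Heat balance alone limits the size of a liquid-cooled brain with a given metabolic rate, whatever its vasculature and however strong its heart. In particular, a size-independent Pennes perfusion term cannot describe arbitrarily large organs. The estimates above nevertheless support the practical conclusion of Karbowski (2009) that existing brains have a wide thermal margin. Nothing in the proofs is specific to neurons, and they apply equally to a liquid-cooled computer described by Eqs. (1) and (2).

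Network theories of metabolic scaling start from a system of pipes or links (Murray, 1926; West et al, 1997; Banavar et al, 1999; Dodds, 2010), and logarithmic corrections have been derived for Murray trees (Zhao, 2022). The closest rigorous result known to us is that of Bernot et al (2006), who showed that an infinite Poiseuille tree irrigating a volume cannot have finite dissipation. That obstruction is related to the critical exponent of branched transport (Xia, 2003; Devillanova and Solimini, 2007), and the same criticality underlies the logarithm here. These works do not follow the dissipated energy as heat. Theorem 1 needs no pipes, prescribed terminal flows or energy budget.

Optimization over all incompressible velocity fields is the approach of the literature on optimal cooling (Doering and Tobasco, 2019; Tobasco, 2022; Blöss Braga and Fantuzzi, 2026). There the flow has a prescribed energy or dissipation and produces no heat. Here its own heat is the only thing that restrains it. The iteration in Appendix A is modeled on De Giorgi's method, with level sets of speed. Appendix C combines the boundary-layer scaling of Lévêque (1928) with the viscous heating of pipe flow studied by Brinkman (1951).

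The exponent $5/6$ in Proposition 3 is close to the measured exponent of brain metabolism (Karbowski, 2007). It does not explain that measurement, because the scale in Eq. (6) exceeds real metabolic rates by many orders of magnitude.

The analysis has several limitations. Real vessels withstand only a finite pressure, and mechanics and oxygen supply should restrict size long before friction does. Material properties were taken to be constant. The dependence on $R$ is sharp, but the dependence on $\phi$ has not been shown to be. Finally, it remains open whether flows driven by pressure alone, in vessels with suitably rough walls, can exceed Eq. (6) and approach Eq. (4).

## Appendix A: Proof of Theorem 1.

In all appendices the units of length, time and power density are $\ell$, $\mu/(c_v\Theta)$ and $q_*$. With $\theta=(T-T_0)/\Theta$,

$$\partial_t\theta+u\cdot\nabla\theta-\Delta\theta=q+2|e(u)|^2,\qquad0\le\theta\le1,$$

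for a time at least $R^2$, and $N=\ln R$. Define

$$v=\langle|u|^2\rangle^{1/2},\qquad G=\langle|\nabla u|^2\rangle^{1/2},\qquad \nu=\langle q+2|e(u)|^2\rangle .$$

Then $v\in H^1$, $|\nabla v|\le G$, and $v=0$ outside $\mathcal V$. We also regard $\nu$ as a measure.

### A.1 Local heat balance.

**Lemma A1.** *For every bounded $\psi\in H^1_0(H)$,*

$$\int\psi^2\nu\lesssim\int|\psi|\,\langle|u\cdot\nabla\psi|\rangle+\int|\nabla\psi|^2\le\int v|\psi||\nabla\psi|+\int|\nabla\psi|^2.\tag{8}$$

*Proof.* The function $\theta$ is bounded, with $\theta\in L^2H^1$ and $\partial_t\theta\in L^2H^{-1}+L^1$. The chain rule therefore applies to $g=1-e^{-\theta}$:

$$\partial_tg+\nabla\cdot(ug)-\Delta g=e^{-\theta}\big(q+2|e(u)|^2+|\nabla\theta|^2\big).$$

Multiply by $\psi^2$, integrate, and average in time. The conduction term $2e^{-\theta}\psi\nabla\theta\cdot\nabla\psi$ is at most $e^{-\theta}(\psi^2|\nabla\theta|^2+|\nabla\psi|^2)$, and its first part cancels against the right side. The time derivative contributes at most $R^{-2}\int\psi^2\lesssim\int|\nabla\psi|^2$. ∎

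**Lemma A2.** *Let $B_r\subset B_{2r}\subset H$ be concentric balls, and let $r,\Lambda\ge1$. If $v\le\Lambda r$ on at least a tenth of $B_r$, then*

$$\int_{B_r}(\nu+G^2)\lesssim\Lambda^2r^3 .$$

*Proof.* Let $r\le s<t\le2r$. At each time, Korn's inequality on $B_t$ provides a rigid motion $u_0$ with

$$\|\nabla(u-u_0)\|_2+r^{-1}\|u-u_0\|_2\lesssim\|e(u)\|_2 .$$

The norm of an affine field on a ball is controlled by its norm on any subset of fixed relative measure. Use the subset where $v\le\Lambda r$, and average in time:

$$\int_{B_t}(G^2+v^2/r^2)\lesssim\nu(B_t)+\Lambda^2r^3.\tag{9}$$

A radial cutoff in Eq. (8) now gives

$$\nu(B_s)\le\frac{Cr^{5/2}}{t-s}\big(\nu(B_t)+\Lambda^2r^3\big)^{1/2}+\frac{Cr^2}{t-s}\le\frac18\nu(B_t)+\frac{C\Lambda^2r^5}{(t-s)^2}.$$

Iterate along the radii $(2-2^{-i})r$. Since $\nu(H)<\infty$, this yields $\nu(B_r)\lesssim\Lambda^2r^3$. Eq. (9) also holds for $t=r$, and then bounds $G$. ∎

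In both parts of Theorem 1, $v=0$ on half of $B$. Let $\mathcal B$ be the ball of radius $R$ concentric with $B$. Lemma A2 gives

$$\int_{\mathcal B}(\nu+G^2)\lesssim R^3.\tag{10}$$

### A.2 Heat produced at low speed.

Fix $\beta\in[1/N,1]$. Let $E$ be the set of $x\in B$ such that $\mathcal V$ fills at most a fraction $\beta$ of every ball centered at $x$. We will prove

$$\int_E\langle q\rangle\lesssim\beta^2R^3/N^3.\tag{11}$$

Part (a) is the case $\beta=1$. For part (b), take $\beta=\min\{1,C(\phi+1/N)\}$. The Hardy–Littlewood maximal inequality gives $|E|\ge3R^3/4$, so the left side of Eq. (11) is at least $q_0R^3/4$.

For bounded $N$, Eq. (11) follows from Eq. (10). We may thus assume that $N$ is large and $E$ is nonempty. Put

$$\rho(x)=\operatorname{dist}(x,E),\qquad S_\lambda=\{v\le\lambda,\ \rho\le\lambda\},\qquad D(\lambda)=\nu(S_\lambda).$$

Metabolic heat is produced where $v=0$, so $D(1)\ge\int_E\langle q\rangle$.

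**Lemma A3.** *Suppose $\lambda\ge1$, $n\ge\sqrt N$, $\lambda e^n\le\sqrt R$ and $D(\lambda)\ge R^3N^{-5}$. Then*

$$D(\lambda e^n)\gtrsim\frac{n^3D(\lambda)^2}{\beta^2R^3}.$$

*Proof.* Write $D=D(\lambda)$, and let $m$ be the restriction of $\nu$ to $S_\lambda$. For large $N$, the number $e^{n/4}$ exceeds every fixed power of $N$ used below.

Consider all dyadic cubes $Q$ with $m(Q)>0$ and side $r$ between $\lambda e^{n/4}$ and $r_1=\lambda e^{n/2}$. Each scale contributes the mass $D$, so

$$\sum_Qm(Q)\gtrsim nD.\tag{12}$$

Let $Q^*$ be the ball of radius $2r$ concentric with $Q$. These balls lie in $\mathcal B$ and have bounded overlap at each scale. We first discard three families of cubes, each contributing $o(nD)$ to the sum.

*Light cubes.* The cubes with $m(Q)<N^{-6}r^3$ contribute $O(nR^3N^{-6})$.

*Fast cubes.* Suppose $v>N^6r$ on at least $1/100$ of $Q^*$. Let $\eta$ be the function of $v$ that falls linearly from 1 to 0 between $N^6r/2$ and $N^6r$, and is constant otherwise. Poincaré's inequality gives

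$$r^{-2}\int_{Q^*}\eta^2\lesssim\int_{Q^*}|\nabla\eta|^2\lesssim(N^6r)^{-2}\int_{Q^*}G^2 .$$

Use Eq. (8) with $\psi$ equal to $\eta$ times a cutoff between $Q$ and $Q^*$. We have $\psi=1$ on $Q\cap S_\lambda$, and $v\le N^6r$ where $\psi\neq0$. Hence $m(Q)\lesssim N^{-6}\int_{Q^*}G^2$. By Eq. (10), these cubes also contribute $O(nR^3N^{-6})$.

For all other cubes, Lemma A2 gives $N^{-6}\le m(Q)/r^3\lesssim N^{12}$. Sort them into $O(\ln N)$ classes according to $\sigma\le m(Q)/r^3<2\sigma$, with $\sigma$ a power of 2. Let $U_\sigma$ be the union of the balls $Q^*$ of a class. Then

$$|U_\sigma|\lesssim\min(R^3,D/\sigma),\qquad|\mathcal V\cap U_\sigma|\lesssim V_\sigma:=\beta\min(R^3,D/\sigma).\tag{13}$$

To see this, choose disjoint balls $Q^*$ whose fivefold dilates cover $U_\sigma$. Their total volume is $\lesssim\min(R^3,D/\sigma)$. Each dilate lies in a ball of comparable radius centered in $E$, which gives the second bound.

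*Intermediate cubes.* Suppose $N^{-7}r<v\le N^6r$ on at least $1/100$ of $Q^*$. A given point satisfies these inequalities for only $O(\ln N)$ dyadic values of $r$. In one class such cubes therefore have $\sum|Q|\lesssim|U_\sigma|\ln N$, and so $\sum m(Q)\lesssim D\ln N$. All classes together contribute $O(D\ln^2N)$.

*Remaining cubes.* These still satisfy Eq. (12), and each has $v\le N^{-7}r$ on $98/100$ of $Q^*$. Fix a class $\sigma$ and a number $\Lambda$ with $N^{-7}\le\Lambda\le e^{n/4}$. For a cube of this class put

$$g=(\sqrt v-\sqrt{\Lambda r})_+ .$$

Consider spheres concentric with $Q$, with radii in $(r,2r)$. By Chebyshev's inequality there is a set of radii, of length at least $r/4$, whose spheres $\Sigma$ have two properties: $g$ vanishes on half of $\Sigma$, and $\int_\Sigma|\nabla g|\le4r^{-1}\int_{Q^*}|\nabla g|$. On these spheres the two-dimensional Sobolev inequality gives

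$$\int_\Sigma v\,1_{v>4\Lambda r}\le4\int_\Sigma g^2\lesssim\Big(\int_\Sigma|\nabla g|\Big)^2 .$$

Apply Eq. (8) to a radial cutoff whose derivative is constant on this set of radii and zero elsewhere:

$$m(Q)\lesssim\frac1r\int_{Q^*}v\,1_{v\le4\Lambda r}+\Big(\frac1r\int_{Q^*}|\nabla g|\Big)^2+r .$$

The last term can be absorbed, since $m(Q)\ge N^{-6}r^3$. An inequality $X\lesssim Y+Z^2$ between nonnegative numbers implies $X\lesssim Y+X^{1/2}Z$. Therefore

$$m(Q)\lesssim\int_{Q^*}\Big[\frac vr\,1_{v\le4\Lambda r}+\Big(\frac{\sigma r}v\Big)^{1/2}G\,1_{v>\Lambda r}\Big].\tag{14}$$

At a fixed point, both terms form geometric series in $r$, and both vanish outside $\mathcal V$. Their sums are at most $C\Lambda$ and $C(\sigma/\Lambda)^{1/2}G\min\{1,(\Lambda r_1/v)^{1/2}\}$. Introduce

$$w=\Big(1+\frac{v+N^{-10}\rho}{\lambda e^{3n/4}}\Big)^{-1/10},\qquad W=\int_{\mathcal B}w^2G^2 .$$

On $U_\sigma$ the minimum above is at most $Cw$. Summing Eq. (14) over the class and using Eq. (13), we get

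$$\sum m(Q)\lesssim\Lambda V_\sigma+(\sigma V_\sigma W/\Lambda)^{1/2}.$$

Choose $\Lambda=N^{-7}+(\sigma W/V_\sigma)^{1/3}$. This is allowed, because Eq. (10) and the bounds on $\sigma,\beta,D$ give $\Lambda\lesssim N^{10}$. The class then contributes at most $C(\sigma V_\sigma^2W)^{1/3}+CN^{-7}R^3$.

The first term decays geometrically on both sides of $\sigma=D/R^3$. The second sums to $o(nD)$. Thus Eq. (12) yields $nD\lesssim(\beta^2R^3DW)^{1/3}$, that is,

$$W\gtrsim\frac{n^3D^2}{\beta^2R^3}\ge N^{-10}R^3.\tag{15}$$

*From velocity gradients to heat.* The function $\tilde w=(w-N^{-10})_+$ vanishes outside $S_{\lambda e^n}$, and

$$v|\nabla\tilde w|\le\tfrac1{10}\,w\,(G+N^{-10}).$$

Apply Korn's inequality $\|\nabla y\|_2\le\sqrt2\|e(y)\|_2$ to the compactly supported field $y=\tilde wu$, and average in time. With Eq. (10), this gives

$$W^{1/2}\le\|\tilde wG\|_2+CN^{-10}R^{3/2}\le D(\lambda e^n)^{1/2}+\tfrac3{10}W^{1/2}+CN^{-10}R^{3/2}.$$

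Hence $W\lesssim D(\lambda e^n)+N^{-20}R^3$. By Eq. (15) the last term can be absorbed, and the lemma follows. ∎

### A.3 The cascade.

Set $\lambda_0=1$, $n_i=N/(4i^2)$ and $\lambda_i=\lambda_{i-1}e^{n_i}$. Then $\lambda_i\le\sqrt R$ for all $i$. Let

$$X_i=\frac{N^3D(\lambda_i)}{\beta^2R^3}.$$

As long as $X_{i-1}\ge1$ and $i\le N^{1/4}/2$, Lemma A3 gives $X_i\ge c\,i^{-6}X_{i-1}^2$, where we may take $c\le1$. Consequently

$$2^{-i}\ln X_i\ge\ln X_0-\sum_{j\ge1}2^{-j}\ln(j^6/c).$$

If $X_0$ exceeds a large numerical constant, induction gives $X_i\ge\exp(2^i)$ for all $i\le N^{1/4}/2$. But Eq. (10) gives $X_i\lesssim N^5$, a contradiction for large $N$. Thus $X_0\lesssim1$, which proves Eq. (11) and Theorem 1. ∎

## Appendix B: Proof of Theorem 2.

If $N$ is bounded in terms of $\phi$, take $u=0$ and a small uniform source. We may therefore assume that $N$ is large.

The construction uses a small number $\alpha$, a small number $\delta_0$, and a large number $K$, chosen in this order and depending only on $\phi$. The perfusion rate is $\omega=c_1(\phi)/N^3$, with $c_1$ chosen last. Pick $r_0$ so that $K\le\omega r_0^2\le4K$ and $R=2^nr_0$ for an integer $n$. Then $n\lesssim N$.

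### B.1 The tree.

Dyadic subcubes of $B$ of level $k$ have side $r_k=2^kr_0$. From the center of each cube of level $k\ge1$, draw segments of length $r_k/4$ in the directions $\pm e_1$. From their ends do the same in the directions $\pm e_2$, and then $\pm e_3$. These segments, of level $k$, reach the centers of the eight children. Add a stem of level $n$ along $e_3$, from the center of $B$ to $\partial H$.

The segments of a cube lie in the concentric cube of half its side. The only coarser segment that enters the interior of the cube is the one leading to its center. It follows that two segments without a common endpoint are at distance at least $cr_k$, where $k$ is the lower of their levels.

Give the segments of level $k$ the radius $a_k=\alpha r_k/p_k$, where $p_k$ is $\min(k+1,\sqrt n)$ rounded down to a power of 2. Then $a_{k+1}/a_k\in\{1,2\}$ and

$$\sum_k(a_k/r_k)^2\lesssim\alpha^2,\qquad\sum_k(r_k/a_k)^4\lesssim\alpha^{-4}N^3.\tag{16}$$

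Everything built around a segment of radius $a$ will lie within distance $La$ of it, for a numerical constant $L$. Fix a sufficiently small $\epsilon_0\ll1/L$, and take $\alpha\ll\epsilon_0$. Call a dyadic cube of side $r$ *blocked* if a segment of radius at least $\epsilon_0r$ passes within distance $r$ of it. Delete the segments belonging to blocked cubes and to their descendants.

Nonadjacent surviving segments now have disjoint $3La$-neighborhoods. Indeed, let $r$ be the side of the cube of the finer segment, and $a$ the larger radius. If $a<\epsilon_0r$, use the separation above. Otherwise use the unblocked ancestor, possibly the cube itself, with side in $(a/2\epsilon_0,a/\epsilon_0]$.

Let $q=q_0$ on the level-0 cubes that lie in no blocked cube, except within distance $2La$ of a surviving segment. Put $q=0$ elsewhere. The cubes blocked by a segment lie within distance $Ca$ of it. By Eq. (16), the excluded volume and the volume of all these neighborhoods are $\lesssim\alpha^2R^3$. Choose $\alpha$ so that their total is at most $\phi R^3$.

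### B.2 The flow.

In model coordinates $(y_1,y_2,z)$, a *pipe* has depth function $\zeta=1-|y|^2$ and velocity $b=\zeta_+^2e_3$.

For a *fork*, fix a smooth nondecreasing function $s(z)$, equal to 0 for $z\le0$ and to 3 for $z\ge1$. Put

$$\zeta^\pm=1-|y\mp s(z)e_1|^2,\qquad\zeta=\max(\zeta^+,\zeta^-),\qquad b=\frac12\sum_\pm(\zeta^\pm)_+^2\,(e_3\pm s'e_1).$$

This field is $C^1$ and divergence free. It turns one pipe into two, each with half the flux. With $j=b\cdot\nabla z$, both pieces satisfy

$$\zeta_+^2+|b|+|\nabla b|^2+|b\cdot\nabla\zeta|\lesssim j,\qquad b\cdot\nabla\zeta\le C\zeta_+^{1/2}j.\tag{17}$$

Only the last inequality needs comment. For $y_1>0$ we have $b\cdot\nabla\zeta=2s'(y_1-s)(\zeta^-)_+^2$. Where $\zeta^->0$, we have $y_1\le1$ and $4sy_1=\zeta^+-\zeta^-\le\zeta$. Also $s'^2\lesssim s$, because $s\ge0$ and $s''$ is bounded. Hence $s'y_1\lesssim\zeta^{1/2}$. The case $y_1<0$ is symmetric.

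Along each surviving segment place two parallel pipes of radius $a$, an artery and a vein, displaced by $\pm5a(1,1,1)$. At each branch point connect the arteries by a fork and smoothly bent pipes, and likewise the veins. At each free end connect the artery to the vein by a U-shaped pipe.

Make these connections by disjoint smooth embeddings of the model regions $\{\zeta>-1\}$ that are similarities near their ends. Up to scaling and rigid motions, finitely many shapes suffice. This fixes $L$.

Transport $b$ by the Piola transform, which preserves fluxes and incompressibility. Reverse both $b$ and $z$ in the veins, and normalize the total flux to $\omega R^3$. This defines $u$, with $\mathcal V=\{\zeta>0\}$. A vessel of level $k$ carries a flux comparable to $\omega r_k^3$, and $z$ changes by $O(r_k/a_k)$ along it.

Near a vessel of level $k$, measure lengths in units of $a_k$ and put

$$\mathrm{Pe}=\omega r_k^3/a_k\ge K4^k,\qquad\gamma=\omega(r_k/a_k)^3 .$$

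The heat operator becomes $\mathcal L=\mathrm{Pe}\,b\cdot\nabla-\Delta$, and the frictional source is at most $C\,\mathrm{Pe}\,\gamma j$. The first inequality of Eq. (17) holds in all vessels. The second holds in arteries and U-shaped pipes. We interpolate $\gamma$ smoothly between levels, over unit intervals of $z$.

Let $\theta\ge0$ be the steady temperature with $\theta=0$ on $\partial H$, and let $M=\max\theta$. We must show that $M\le1$.

### B.3 A barrier near the vessels.

Let $\varepsilon,\delta,g$ be smooth positive functions of $z$ along one of the two trees, with

$$|\varepsilon'|+|\varepsilon''|+g+|g'|\lesssim\varepsilon,\qquad|\delta'|+|\delta''|\lesssim\delta,\qquad\mathrm{Pe}\,\delta^4\ge1 .$$

Fix a smooth convex function $S$ with $S(x)=0$ for $x\le0$ and $S(x)=x-1/4$ for $x\ge1/2$. Define

$$t=\delta S(1-\zeta/\delta),\qquad h=(1-e^{-At})/A,\qquad\Pi=C_1\int g\,dz+\varepsilon h .$$

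The *sleeve* is the region $\{\zeta>-1/A\}$. It contains the vessels and has no metabolic sources.

**Lemma B1.** *There are numerical constants $1\ll C_1\ll A$ with the following property. Suppose $\delta\le1/A$. Suppose also that $g\ge\gamma+\varepsilon$, or that the vessel is an artery or U-shaped pipe and $g\ge\gamma+\varepsilon\delta^{1/2}$. Then $\mathcal L\Pi$ is at least the frictional source in the sleeve, in the weak sense.*

*Proof.* Inside the vessels we have $h\le t\le\delta$, $|\partial_\delta t|\lesssim1$ and $-1\le\partial_\zeta t\le0$. Moreover $t=0$ for $\zeta\ge\delta$. By Eq. (17), $b\cdot\nabla(\varepsilon h)\ge-C\varepsilon j$ in general, and $b\cdot\nabla(\varepsilon h)\ge-C\varepsilon\delta^{1/2}j$ in arteries and U-shaped pipes. In either case

$$b\cdot\nabla\Pi\ge(C_1-C)\,gj,$$

with $C$ independent of $A$ and $C_1$.

Where $\zeta<\delta/2$, we have $t=3\delta/4-\zeta$, $|\nabla t|\ge c$ and $At\le2$. Hence $\Delta\Pi\le\varepsilon(CC_1-cA)\le0$ once $A$ is large.

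Where $\zeta\ge\delta/2$, we have $j\gtrsim\delta^2$, and therefore

$$\Delta\Pi\le C\varepsilon(C_1+1/\delta)\le C\varepsilon/\delta\le C\,\mathrm{Pe}\,\varepsilon\delta j\le C\,\mathrm{Pe}\,gj .$$

On the middle surface of a fork, $\Pi$ is the minimum of two smooth functions, so its kink adds a nonnegative measure to $-\Delta\Pi$. Altogether $\mathcal L\Pi\ge(C_1-C)\mathrm{Pe}\,gj$. Since $g\ge\gamma$, a large $C_1$ suffices. ∎

### B.4 The maximal temperature.

Suppose that $M>1$.

*Arteries.* Take $\varepsilon=2AM$, let $\delta$ interpolate the values $\delta_02^{-k/2}$, and put $g=\gamma+\varepsilon\delta^{1/2}$. Along each U-shaped pipe increase $g$ to the order of $\varepsilon$, so that $\Pi\ge M$ at its far end. Start the integral of $g$ at the inlet. Lemma B1 applies if $\delta_0\le1/(16A)$, $K\ge C\delta_0^{-4}$, and $c_1$ is small enough that $\gamma\le1$.

On the lateral boundary of the sleeve we have $h\ge1/(2A)$, so $\Pi\ge M$. At the inlet $\theta=0$. The comparison principle gives $\theta\le\Pi$.

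Upstream of the U-shaped pipes, Eq. (16) and $r_k/a_k\le(k+1)/\alpha$ give

$$C_1\int g\,dz\le C(\phi)\big(\omega N^3+M\delta_0^{1/2}\big)\le M/4$$

for small $\delta_0$ and $c_1$. Hence, along all these arteries,

$$\theta\le M/2\quad\text{where}\quad\zeta\ge-1/(16A).\tag{18}$$

*Tissue.* Let $Y$ be the union of the support of $q$ and the outer parts $\{-1/A\le\zeta\le-1/(16A)\}$ of all sleeves. Outside the vessels, $M-\theta\ge0$ and $\Delta(M-\theta)=q$.

Each point of $Y$ can be joined to a point covered by Eq. (18) through a chain of at most $C(\phi)$ overlapping balls whose doubles avoid the vessels. For a point in a sleeve, use the artery of the same segment and balls of radius comparable to $a$. There are only finitely many local shapes to consider, and $q$ vanishes on the doubled balls unless $a\lesssim r_0$. For a point in the support of $q$, use the artery that ends in its level-0 cube and balls of radius $c(\phi)r_0$. Near $\partial H$, first extend $\theta$ by odd reflection.

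Harnack's inequality with a bounded right side (Gilbarg and Trudinger, 1983, Ch. 8), applied along the chain, gives

$$\theta\le M':=(1-c_2)M+C(\phi)\,q_0r_0^2\quad\text{on }Y,$$

where $0<c_2=c_2(\phi)\le1/2$. Outside the sleeves and $Y$ the temperature is harmonic, so the same bound holds there.

*Veins.* Consider the sleeve of the venous tree together with the U-shaped pipes. On its boundary $\theta\le M'$: the lateral part lies in $Y$, the upstream ends are covered by $Y$ and Eq. (18), and $\theta=0$ at the outlet.

Apply Lemma B1 with $\varepsilon=\gamma$, $g=2\gamma$ and $\delta=\delta_0$, integrating $g$ from the outlet. By Eq. (16), the oscillation of this barrier is at most $C(\phi)\omega N^3$. The maximum principle for $\theta-\Pi$ gives $\theta\le M'+C(\phi)\omega N^3$.

We have now bounded $\theta$ everywhere, so

$$c_2M\le C(\phi)\big(q_0r_0^2+\omega N^3\big).$$

Choose $c_1$ small, and take $q_0=c(\phi)\omega/K$ with $c(\phi)$ small. The right side is then less than $c_2$, contradicting $M>1$. Thus the state is safe, and $q_0$ is a positive multiple of $N^{-3}$ depending only on $\phi$. Lowering $q$ lowers $\theta$, by the comparison principle. ∎

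## Appendix C: Proof of Proposition 3.

Consider a cylinder of radius and length $a$, carrying Poiseuille flow with peak speed $U$. For $y\le a/8$, let $\psi$ be the product of an axial bump function of width $a$ and a bump function supported at distances between $y$ and $3y$ from the wall.

On its support we have $\nu\gtrsim U^2/a^2$ and $|\nabla\psi|\lesssim1/y$. Because the flow is axial, $|u\cdot\nabla\psi|\lesssim Uy/a^2$. The first form of Eq. (8) gives

$$U^2/a^2\lesssim Uy/a^2+y^{-2}.$$

If $Ua\ge1$, take $y=(a^2/U)^{1/3}/8$ to obtain $U\lesssim a^{1/2}$. Otherwise take $y=a/8$ to obtain $U\lesssim1$.

Since $a\lesssim R$, all speeds in the shell are $\lesssim R^{1/2}$. Applying Eq. (8) to a cutoff across the shell gives $P\lesssim R^{5/2}+R^2$, which is Eq. (6). ∎
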